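# Light-Cone Thresholds for the Quantum Tilted Loss: Algorithms and Lower Bounds

Claude

*Autonomous unpublished manuscript*

The known shot bound for the quantum tilted loss is exponential in the tilt $|\gamma|$ times the spectral width of the cost. We determine how much tilt can be afforded for pure states prepared by circuits. For a diagonal cost, let $g$ be the largest total width of the terms in the forward light cone of one input qubit. Given the circuit and its inverse, the loss can be estimated in quantum polynomial time, at any depth, if $|\gamma|g$ is at most a constant below 1. This limit cannot be raised above 2 unless NP ⊆ BQP. For QAOA on weighted MaxCut instances of degree $D\ge4$, we locate the threshold at every depth, within a factor that tends to 2 as $D$ grows. For bounded-degree local Hamiltonians, commuting or not, the threshold at depth $d$ is $\Theta(2^{-d})$. Estimators that receive only copies of the state can need exponentially many, even when $|\gamma|g<1$.

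## Introduction.

A variational quantum algorithm can only optimize an objective that it can estimate. Qiu, Lumbreras, Li and Rebentrost [1] study the Quantum Tilted Loss (QTL), which weights an outcome of energy $E$ by $e^{\gamma E}$ and extends the Gibbs objective [2]. For a diagonal cost of spectral width $\Delta$, they show that

$$\tilde O\!\left(\frac{(e^{|\gamma|\Delta}-1)^2}{\gamma^2\epsilon^2}\right) \tag{1}$$

shots give additive error $\epsilon$. They interpret this growth as a trade-off between trainability and estimability, and note that amplitude estimation gives a quadratic saving. The variance of the direct estimator is studied further in [3].

For an extensive cost on $n$ qubits, Eq. (1) is polynomial only when $|\gamma|=O(\log n/n)$. But it is an upper bound for one estimator, and it ignores how the state was prepared. It leaves open the tilt at which estimation actually becomes hard.

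We show that this tilt is set by the light cones of the ansatz. Our contributions:

- **A computational threshold.** For diagonal costs with $|\gamma|g<1$, access to the inverse circuit removes the exponential from Eq. (1). The main step is a spectral gap that does not depend on how many qubits each term involves. We extend the algorithm to bounded-degree local Hamiltonians that need not commute.
- **Matching lower bounds.** Estimation is NP-hard at tilts larger by a constant factor. This holds for general circuits of each fixed depth, and for weighted MaxCut QAOA with any fixed number of layers.
- **A separate threshold for copies.** For commuting terms that each depend on at most $r$ inputs, quasi-polynomially many ordinary shots suffice up to tilt of order $1/(g\sqrt r)$. An example shows that this range is optimal for our shot count up to a logarithm. The same example has a large tilted gradient that copies of the state cannot efficiently detect.

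All proofs are in the Supplemental material.

## Definition and properties.

Let $|\psi\rangle=U|0^n\rangle$ with $n\ge2$, and let $O$ be Hermitian. For real $\gamma\neq0$, the partition function, the QTL and the tilted state are

$$Z_\gamma=\langle\psi|e^{\gamma O}|\psi\rangle,\qquad L_\gamma=\frac1\gamma\log Z_\gamma,\qquad |\psi_\gamma\rangle=\frac{e^{\gamma O/2}|\psi\rangle}{\sqrt{Z_\gamma}}. \tag{2}$$

Write $O=\sum_jh_j$, where the spectrum of the Hermitian term $h_j$ lies in a given interval of length $w_j>0$. A *diagonal cost* has polynomially many terms, each an efficiently computable function of the measured bitstring.

*Light-cone weight.* Put $\Pi_i=U|1\rangle\langle1|_iU^\dagger$. These projectors commute, and their common kernel is spanned by $\psi$. For each term we are given a nonempty set $\Lambda_j\subseteq[n]$ such that $[h_j,\Pi_i]=0$ for $i\notin\Lambda_j$. The backward light cone of $h_j$ is always a valid choice, with a layer of commuting gates counted as one step. Define

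$$g=\max_i\sum_{j:\,i\in\Lambda_j}w_j,\qquad r=\max_j|\Lambda_j|. \tag{3}$$

For MaxCut on a graph of degree $D$ and a depth-$d$ circuit of two-qubit gates, $g\le D2^d$, however large $\Delta$ is.

*Relation to other methods.* Zero-free regions and cluster expansions give classical algorithms at fixed depth and small tilt [4–6]. For product observables, the range obtained was of order $2^{-5d}$ [4] and later $2^{-3d}$ [5]. For classical product measures and terms of equal width, Barvinok [7] proved a zero-free radius of order $1/(g\sqrt r)$. All these ranges shrink with $r$. The range of our quantum algorithm for diagonal costs does not.

We use the parent Hamiltonian of Ge, Molnár and Cirac [8], who obtain a gap perturbatively for finite-range interactions, and the annealing scheme of Wocjan and Abeyesinghe [9]. The new ingredient is the explicit gap bound. Its proof uses a quadratic differential inequality reminiscent of trickle-down arguments for Markov chains [10]. The MaxCut lower bounds start from the theorem of Sly and Sun [11]. GHZ states were used to amplify a small perturbation in [4].

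Throughout, NP-hardness allows randomized reductions, so it rules out quantum polynomial time unless NP ⊆ BQP. Estimators succeed with probability $2/3$ unless stated otherwise.

## Main results: thresholds for estimability.

Direct sampling is expensive because the outcomes that dominate $Z_\gamma$ are rare in $\psi$. They are typical in $\psi_\gamma$, so we prepare that state instead.

**Result 1: spectral gap.** *Suppose the $h_j$ commute, and let $t$ be real with $|t|g<1$. Put $A_i=e^{tO/2}\Pi_ie^{-tO/2}$ and $K_t=\sum_iA_i^\dagger A_i$. Then $K_t\psi_t=0$ and*

$$K_t\ \ge\ (1-|t|g)\,\big(\mathbb I-|\psi_t\rangle\langle\psi_t|\big). \tag{4}$$

There is no assumption on $r$, the depth or the geometry.

**Result 2: estimation with the inverse circuit.** *Let $O$ be a diagonal cost and $\eta=1-|\gamma|g>0$. Then $L_\gamma$ can be estimated to error $\epsilon$, with failure probability at most $\delta$, from*

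$$m=\left\lceil\frac{\Delta^2}{2\epsilon^2}\log\frac4\delta\right\rceil \tag{5}$$

*shots. Each shot makes $\tilde O(n/\eta)$ black-box calls to $U$ and $U^\dagger$, with polynomially many other gates per call.*

*Suppose also that the $\Lambda_j$ are the backward light cones and $\epsilon\le g$. For a gate whose generator has eigenvalues $\pm v$, three such estimates give the derivative of $L_\gamma$ in the gate angle to error $O(v\epsilon)$.*

Equation (5) is the Hoeffding count for the untilted energy. The price of tilting is a polynomially longer circuit.

**Result 3: local Hamiltonians and lower bounds.**

*(a) For all $k,D$ there is $c>0$ with the following property. Let $O$ be a sum of $k$-local terms of norm at most 1, not necessarily commuting, with each qubit in at most $D$ terms. Let every forward light cone of $U$ contain at most $\ell$ qubits. If $|\gamma|\le c/\ell$, then $L_\gamma$ can be estimated to error $\epsilon$ in quantum time polynomial in $n$, $1/\epsilon$ and the size of $U$.*

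*(b) Fix $d\ge1$, $D\ge3$ and $\gamma<-2^{-d}\log\frac D{D-2}$. For some $c>0$, estimating $L_\gamma$ to error $cn$ is NP-hard for depth-$d$ circuits and unweighted MaxCut on $D$-regular graphs.*

*(c) There are constants $C_0,c>0$ such that, for every sufficiently large fixed $r$, estimating $L_\gamma$ to error $cn$ at $\gamma=-C_0\log r/r$ is NP-hard for $U=\mathbb I$ and noncommuting $r$-local terms with $g\le6$.*

Since $\ell\le2^d$, parts (a) and (b) place the threshold at $\Theta(2^{-d})$ for fixed $k\ge2$ and $D\ge3$. Since $D\log\frac D{D-2}\to2$, part (b) also shows that the limit on $|\gamma|g$ in Result 2 cannot be raised above 2. Part (c) shows that a threshold independent of $r$ is impossible for general noncommuting terms.

**Result 4: estimation from copies.** *Suppose the $h_j$ commute. Then $Z_z\ne0$ for all complex $z$ with $|z|\le1/(4g\sqrt r)$. If $|\gamma|\le1/(8g\sqrt r)$ and $\epsilon\le g$, then $L_\gamma$ can be estimated to error $\epsilon$ from*

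$$\exp\!\big(O(\log n\cdot\log(ng/\epsilon))\big)$$

*measurements of $O$ on $\psi$.*

This estimator uses the same data as that of [1]. The proof also shows that a product observable $\bigotimes_vO_v$ has nonzero mean in every depth-$d$ circuit state if $\|O_v-\mathbb I\|\le2^{-3d/2}/4$ for all $v$. This halves the exponent of the zero-free region in [5].

## Application: Structured benchmark and tilted QAOA.

We first separate the two access models. Fix $0<\tau\le0.4$. Prepare $r-1$ data qubits in $|+\rangle$ and a flag qubit in $|0\rangle$. Apply $e^{-i\theta\sigma^y/2}$ to the flag if the data string has Hamming weight at most $(\frac12-\frac\tau{10})(r-1)$. Let $O$ count the ones among all $r$ qubits.

**Result 5: a gradient that copies cannot resolve.** *Let $\gamma=-\tau$, and suppose $\kappa=e^{-\tau^2(r-1)/50}\le1/2$. In this benchmark:*

*(a) $g=2$, so Result 2 estimates the loss with $\eta\ge1/5$.*

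*(b) $\mathrm{Var}[\partial_\theta L_\gamma]\ge1/50$ for $\theta$ uniform in $[0,2\pi]$.*

*(c) Estimating $L_\gamma$ to error $0.1$ from copies of $\psi(\theta)$, for unknown $\theta\in\{0,\pi\}$, requires at least $1/(18\kappa)$ copies, even with collective measurements.*

At constant tilt the loss is therefore efficiently estimable and has gradients of constant size, while copies are needed in exponential number. This is consistent with the limits on post-processing in [12], because our estimator measures a different state.

Part (c) also shows how far Result 4 can be improved. For constant $g$ and $\epsilon$, that result uses $e^{O(\log^2n)}$ shots. In the benchmark, padded with idle qubits if $n>r$, this many are insufficient once $|\gamma|g\sqrt r/\log n\to\infty$.

We next consider depth-$p$ QAOA for MaxCut, with edge weights $w_{uv}\in(0,1]$:

$$O=\sum_{uv\in E}\frac{w_{uv}}2(\sigma^z_u\sigma^z_v-\mathbb I). \tag{6}$$

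Starting from $|+\rangle^{\otimes n}$, layer $s$ applies $e^{-i\alpha_sO}$ and then $e^{-i\beta_s\sum_u\sigma_u^x}$.

**Result 6: the threshold of tilted QAOA.** *Fix $p\ge1$, a maximum degree $D\ge4$ and a tilt $\gamma<0$. Put*

$$\gamma_{\rm easy}=\frac1{D\sum_{s=0}^p(D-1)^s},\qquad \gamma_{\rm hard}=\frac{1}{D(D-1)^{p-1}}\log\frac{D-1}{D-3}.$$

*(a) If $|\gamma|<\gamma_{\rm easy}$, then $L_\gamma$ can be estimated to error $\epsilon$ in quantum time $\mathrm{poly}(n,1/\epsilon)$, for all weights and angles.*

*(b) If $|\gamma|>\gamma_{\rm hard}$, then for some $c>0$, estimating $L_\gamma$ to error $cn$ is NP-hard on weighted $D$-regular graphs. The angles and the set of weights depend only on $p,D,\gamma$.*

*(c) If $p=1$ and $D$ is an odd multiple of 5, the same hardness holds on unweighted graphs of maximum degree $D$ when $|\gamma|>25\log2/D^2$.*

Uniformly in $p$,

$$\frac{\gamma_{\rm hard}}{\gamma_{\rm easy}}<\frac{(D-1)^2}{D-2}\log\frac{D-1}{D-3}.$$

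The right side is below 5 and tends to 2. For weighted instances, the worst-case affordable tilt is thus $\Theta\big(1/[D(D-1)^p]\big)$, independently of $n$.

## Conclusion and outlook.

For circuit states and diagonal costs, the exponential overhead in Eq. (1) can be removed up to tilt $1/g$. In the worst case it cannot be removed beyond $2/g$, unless NP ⊆ BQP. Estimators restricted to copies can fail much earlier, near $1/(g\sqrt r)$. The trainability–estimability trade-off therefore depends on how the circuit may be accessed.

Our algorithm needs long coherent circuits, and we do not prove a general theorem on avoiding barren plateaus. Two questions remain open: the exact constant between 1 and 2, and whether the threshold for $p\ge2$ has the same order on unweighted graphs.

[1] Y. Qiu, J. Lumbreras, X. Li, and P. Rebentrost. Quantum tilted loss in variational optimization: theory and applications. arXiv:2605.02850, 2026.

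[2] L. Li, M. Fan, M. Coram, P. Riley, and S. Leichenauer. Quantum optimization with a novel Gibbs objective function and ansatz architecture search. *Physical Review Research*, 2:023074, 2020.

[3] A. Commans and J. Messud. Shot-budgeted Gibbs objective function-based training for QAOA as a sampler. arXiv:2611.35118, 2026.

[4] S. Bravyi, D. Gosset, and R. Movassagh. Classical algorithms for quantum mean values. *Nature Physics*, 17:337–341, 2021.

[5] R. L. Mann and R. M. Minko. Algorithmic cluster expansions for quantum problems. *PRX Quantum*, 5:010305, 2024. arXiv:2306.08974.

[6] D. S. Wild and Á. M. Alhambra. Classical simulation of short-time quantum dynamics. *PRX Quantum*, 4:020340, 2023.

[7] A. Barvinok. On the zeros of partition functions with multi-spin interactions. arXiv:2406.04179, 2024.

[8] Y. Ge, A. Molnár, and J. I. Cirac. Rapid adiabatic preparation of injective PEPS and Gibbs states. *Physical Review Letters*, 116:080503, 2016.

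[9] P. Wocjan and A. Abeyesinghe. Speedup via quantum sampling. *Physical Review A*, 78:042336, 2008.

[10] N. Anari, F. Koehler, and T.-D. Vuong. Trickle-down in localization schemes and applications. *STOC*, 2024.

[11] A. Sly and N. Sun. The computational hardness of counting in two-spin models on d-regular graphs. *FOCS*, 2012. arXiv:1203.2602.

[12] R. Aghaei Saem, B. Tafreshi, Z. Holmes, and S. Thanasilp. Pitfalls when tackling the exponential concentration of parameterized quantum models. arXiv:2507.22054, 2025.

[13] A. Gilyén, Y. Su, G. H. Low, and N. Wiebe. Quantum singular value transformation and beyond. *STOC*, 2019.

[14] T. J. Yoder, G. H. Low, and I. L. Chuang. Fixed-point quantum search with an optimal number of queries. *Physical Review Letters*, 113:210501, 2014.

[15] H.-Y. Huang, R. Kueng, and J. Preskill. Predicting many properties of a quantum system from very few measurements. *Nature Physics*, 16:1050–1057, 2020.

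[16] R. Kotecký and D. Preiss. Cluster expansion for abstract polymer models. *Communications in Mathematical Physics*, 103:491–498, 1986.

[17] P. Alimonti and V. Kann. Some APX-completeness results for cubic graphs. *Theoretical Computer Science*, 237:123–134, 2000.

## Supplemental material

### A. Proof of Result 1

By changing the sign of $O$ and shifting its terms, we may assume $t\ge0$ and $0\le h_j\le w_j$. Put $b_j=h_j^{1/2}$ and $\langle f,f'\rangle_t=\langle f,e^{tO}f'\rangle$. Since the terms commute, $b_j$ is self-adjoint for this inner product and has norm at most $\sqrt{w_j}$. Also,

$$\frac d{dt}\|f\|_t^2=\sum_k\|b_kf\|_t^2. \tag{A1}$$

For $S\subseteq[n]$, let $V_S=\bigcap_{i\in S}\ker\Pi_i$, which does not depend on $t$. Let $P_S$ be the $t$-orthogonal projection onto $V_S$, and put $d_S(f)=\|f-P_Sf\|_t$. Let $B(t)$ and $C(t)$ be the least constants such that, for every $S$,

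$$d_S(f)^2\le B\sum_{i\in S}\|\Pi_if\|_t^2\qquad\text{for all }f, \tag{A2}$$

$$d_S\Big(\sum_jw_jf_j\Big)^2\le C\sum_jw_j\|f_j\|_t^2\qquad\text{for all }f_j\in V_{S\setminus\Lambda_j}. \tag{A3}$$

The first inequality will give the gap. The second controls how fast both constants grow.

*Step 1: initial values.* At $t=0$, decompose $f=\sum_{T\subseteq[n]}f^T$ orthogonally, where $\Pi_if^T=f^T$ for $i\in T$ and $\Pi_if^T=0$ otherwise. Then $d_S(f)^2=\sum_{T\cap S\ne\emptyset}\|f^T\|^2$, so $B(0)\le1$.

For (A3), take $T$ meeting $S$ and choose $i\in T\cap S$. We have $f_j^T=0$ unless $i\in\Lambda_j$. Cauchy–Schwarz gives $\|\sum_jw_jf_j^T\|^2\le g\sum_jw_j\|f_j^T\|^2$. Summing over $T$ gives $C(0)\le g$.

*Step 2: the derivative of a distance.* We claim that for every fixed $f$,

$$\frac d{dt}d_S(f)^2\le\sum_kd_{S\setminus\Lambda_k}(b_kf)^2+C\,d_S(f)^2. \tag{A4}$$

Put $\bar f=f-P_Sf$, $u_k=P_{S\setminus\Lambda_k}\bar f$ and $\Sigma=\sum_kw_k\|u_k\|_t^2$. Since $\bar f$ is $t$-orthogonal to $V_S$, Eq. (A3) gives

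$$\Sigma=\Big\langle\bar f,\sum_kw_ku_k\Big\rangle_t\le\|\bar f\|_t\;d_S\Big(\sum_kw_ku_k\Big)\le\|\bar f\|_t\sqrt{C\Sigma}.$$

Hence $\Sigma\le C\,d_S(f)^2$.

The derivative of $P_Sf$ lies in $V_S$ and is therefore $t$-orthogonal to $\bar f$. So the left side of (A4) equals $\sum_k\|b_k\bar f\|_t^2$.

The self-adjoint operator $b_k$ preserves $V_{S\setminus\Lambda_k}$, so it commutes with $P_{S\setminus\Lambda_k}$. Moreover $b_kP_Sf\in V_{S\setminus\Lambda_k}$, since $V_S\subseteq V_{S\setminus\Lambda_k}$. By Pythagoras,

$$\|b_k\bar f\|_t^2=d_{S\setminus\Lambda_k}(b_kf)^2+\|b_ku_k\|_t^2.$$

The last terms sum to at most $\Sigma$. This proves (A4).

*Step 3: growth of the constants.* Fix $S$ and vectors $f_j$ as in (A3). Write $\mathcal N=d_S(\sum_jw_jf_j)^2$ and $\mathcal D=\sum_jw_j\|f_j\|_t^2$. Since $b_kf_j\in V_{(S\setminus\Lambda_k)\setminus\Lambda_j}$, we can apply (A3), with the set $S\setminus\Lambda_k$, to the $k$-th summand of (A4). Together with (A1), this gives

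$$\mathcal N'\le C\sum_{k,j}w_j\|b_kf_j\|_t^2+C\mathcal N=C\mathcal D'+C\mathcal N.$$

Thus $(\mathcal N/\mathcal D)'\le C^2$ at any time when $\mathcal N/\mathcal D=C$.

For (A2), take instead $\mathcal N=d_S(f)^2$ and $\mathcal D=\sum_{i\in S}\|\Pi_if\|_t^2$. Since $b_k$ commutes with $\Pi_i$ for $i\notin\Lambda_k$,

$$\mathcal N'\le B\sum_k\sum_{i\in S\setminus\Lambda_k}\|b_k\Pi_if\|_t^2+C\mathcal N\le B\mathcal D'+C\mathcal N.$$

Thus $(\mathcal N/\mathcal D)'\le CB$ at any time when $\mathcal N/\mathcal D=B$.

Each constant is the maximum of smooth ratios over a compact set independent of $t$. For $B$, one may restrict to unit vectors in the ordinary orthogonal complement of $V_S$. Both constants are therefore locally Lipschitz, and they are positive. Where a constant is differentiable, its derivative equals that of any maximizing ratio. Hence $C'\le C^2$ and $B'\le CB$ almost everywhere. Integrating,

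$$C(t)\le\frac g{1-tg},\qquad B(t)\le\frac1{1-tg}.$$

*Step 4: the gap.* Take $S=[n]$ and $\phi=e^{tO/2}f$. Then $\|\Pi_if\|_t=\|A_i\phi\|$, and $d_S(f)$ is the ordinary distance from $\phi$ to $\mathbb C\psi_t$. So (A2) gives Eq. (4). Finally, $\Pi_i\psi=0$ gives $A_i\psi_t=0$. ∎

### B. Proof of Result 2

We use two standard tools.

- Suppose a block-encoded matrix has all nonzero singular values at least $\sigma$. One can apply any phase to its kernel, fixing the orthogonal complement, to error $\xi$ with $O(\sigma^{-1}\log(1/\xi))$ uses of the encoding and its inverse [13].
- Suppose two states have overlap bounded below by a constant. Then $O(\log(1/\xi))$ selective phases on them map the first to the second, up to a global phase and error $\xi$ [14].

Center the terms, so that $O_i=\sum_{j:\,i\in\Lambda_j}h_j$ has norm at most $g/2$. Let $t$ lie between $0$ and $\gamma$. Since $O-O_i$ commutes with $\Pi_i$,

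$$A_i=e^{tO_i/2}\,U|1\rangle\langle1|_iU^\dagger\,e^{-tO_i/2}.$$

The outer factors are efficiently computable diagonal matrices of norm at most $e^{1/4}$. With an index register in uniform superposition, we can therefore block-encode $(en)^{-1/2}\sum_i|i\rangle\otimes A_i$ using one call each to $U$ and $U^\dagger$. By Result 1, its kernel is $\mathbb C\psi_t$ and its nonzero singular values are at least $\sqrt{\eta/(en)}$. A selective phase on $\psi_t$ thus costs $\tilde O(\sqrt{n/\eta})$ calls.

*State preparation.* The operator $A_i$ annihilates $\psi_t$ and commutes with $O-O_i$. Applying Eq. (4) to the vector $O\psi_t$ gives

$$\frac{d^2}{dt^2}\log Z_t=\mathrm{Var}_{\psi_t}(O)\le\frac1\eta\sum_i\|A_iO_i\psi_t\|^2\le\frac{ng^2}\eta.$$

Divide the interval from $0$ to $t$ into $\lceil\sqrt{n/\eta}\rceil$ equal steps $s$. Then $s^2ng^2/\eta\le1$, so consecutive states satisfy

$$\langle\psi_u|\psi_{u+s}\rangle=\frac{Z_{u+s/2}}{\sqrt{Z_uZ_{u+s}}}\ge e^{-1/8}.$$

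Moving through these states prepares $\psi_t$ to trace distance $\delta/(2m)$ with $\tilde O(n/\eta)$ calls.

*The loss.* We have $L_\gamma=\gamma^{-1}\int_0^\gamma\langle\psi_t|O|\psi_t\rangle\,dt$. Drawing $t$ uniformly and measuring $O$ on $\psi_t$ therefore gives an unbiased sample in an interval of length $\Delta$. By Hoeffding's inequality, the mean of $m$ ideal samples fails with probability at most $\delta/2$. Preparation errors add at most $\delta/2$.

*The gradient.* The parameter-shift identity of [1] reads

$$\partial_\theta L_\gamma=\frac v\gamma\Big(e^{\gamma(L^+_\gamma-L_\gamma)}-e^{\gamma(L^-_\gamma-L_\gamma)}\Big),$$

where $L_\gamma^\pm$ are the losses with the gate angle shifted by $\pm\pi/(4v)$. The shifted circuits have the same light cones.

Each shifted state is $R\psi$, where the unitary $R$ is supported in the forward cone of a wire $i$ on which the gate acts. So $R$ commutes with $O-O_i$, and

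$$Z_\gamma^\pm/Z_\gamma\le\|e^{\gamma O_i/2}Re^{-\gamma O_i/2}\|^2\le e.$$

Both exponentials in the identity are thus at most $e$. As $|\gamma|\epsilon\le1$, errors $\epsilon$ in the three losses cause error $O(v\epsilon)$ in the derivative. ∎

### C. Proof of Result 3

**(a)** We reduce to a diagonal cost using the inversion formula of classical shadows [15]. Let $|s\rangle$, $s=1,\dots,4$, be qubit states forming a regular tetrahedron on the Bloch sphere. Measure each output qubit with effects $\frac12|s\rangle\langle s|$. One ancilla and one two-qubit gate per qubit turn this into a computational-basis measurement.

The matrix $\hat\rho_s=3|s\rangle\langle s|-\mathbb I$ has trace 1 and trace norm 3. For the outcome string $\mathbf s$, the product $\hat\rho_{\mathbf s}=\bigotimes_v\hat\rho_{s_v}$ has mean $|\psi\rangle\langle\psi|$. Hence

$$Z_\gamma=\mathbb E\,F(\mathbf s),\qquad F(\mathbf s)=\mathrm{Tr}\big(e^{\gamma O}\hat\rho_{\mathbf s}\big).$$

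A *polymer* $\Gamma$ is a nonempty set of terms connected by overlaps of their supports. Two polymers are compatible if their supports are disjoint. Expand $e^{\gamma O}$ in words in the terms. Let $W_\Gamma(\mathbf s)$ be the contribution to $F$ of the words whose set of letters is exactly $\Gamma$. Then $F$ is the sum of $\prod W_\Gamma$ over families of pairwise compatible polymers. Each $W_\Gamma$ is real, depends only on the outcomes in its support, and satisfies

$$|W_\Gamma|\le x^{|\Gamma|},\qquad x=3^k(e^{|\gamma|}-1).$$

We use the Kotecký–Preiss theorem ([16]; see [5, Theorem 2]) in the following form. Suppose a positive function $a$ satisfies

$$\sum_{\Gamma'\text{ incompatible with }\Gamma}|W_{\Gamma'}|\,e^{a(\Gamma')+|\Gamma'|}\le a(\Gamma)\qquad\text{for all }\Gamma.$$

Then $\log F=\sum_{\mathcal C}\phi_{\mathcal C}$ converges absolutely. Here $\mathcal C$ ranges over multisets of polymers connected by incompatibility, and $\phi_{\mathcal C}$ is a fixed real coefficient times the product of their weights. Moreover, the sum of $|\phi_{\mathcal C}|e^{\|\mathcal C\|}$ over all $\mathcal C$ incompatible with $\Gamma$ is at most $a(\Gamma)$, where $\|\mathcal C\|$ is the total size of the polymers in $\mathcal C$.

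Put $\lambda=2e^3kDx=O(|\gamma|)$. Choose $c$ so that $\lambda\le\min\{1/k,1/(4\ell)\}$, and take $a(\Gamma)=\lambda|\mathrm{supp}\,\Gamma|\le|\Gamma|$. At most $(ekD)^q$ polymers of size $q$ touch a given qubit. The hypothesis therefore follows from $\sum_{q\ge1}(\lambda/2)^q\le\lambda$.

Apply the theorem to the dominating weights $x^{|\Gamma|}$, adding a polymer of weight zero on each single qubit. This gives numbers $u_{\mathcal C}\ge\max_{\mathbf s}|\phi_{\mathcal C}|$ with

$$\sum_{\mathcal C\text{ touching }v}u_{\mathcal C}\,e^{\|\mathcal C\|}\le\lambda\qquad\text{for every qubit }v.$$

Define $\tilde O=\gamma^{-1}\sum_{\|\mathcal C\|\le M}\phi_{\mathcal C}$. It differs from $\gamma^{-1}\log F$ by at most $n\lambda e^{-M}/|\gamma|$ at every outcome. For some $M=O(\log(n/\epsilon))$, its tilted loss is therefore within $\epsilon/2$ of $L_\gamma$.

Its terms can be listed and evaluated in time $e^{O(M)}\mathrm{poly}(n)$ [5, Lemmas 6–8], so $\tilde O$ is a diagonal cost of width $O(n)$. Each input qubit reaches at most $\ell$ outcomes, so its light-cone weight satisfies $|\gamma|g\le2\lambda\ell\le1/2$. Result 2 applies.

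**(b)** For a graph $G$ on $N$ vertices, put $\Xi_G(b)=\sum_{y\in\{\pm1\}^N}e^{b\,\mathrm{cut}_G(y)}$. We use the following form of [11, Theorem 2 and the discussion after it].

*For fixed $D\ge3$ and $b>\log\frac D{D-2}$, there is $c_0>0$ such that estimating $\log\Xi_G(b)$ to error $c_0N$ on $D$-regular graphs is NP-hard.*

Take $2^d$ disjoint copies of $G$. Prepare the copies of each vertex in a GHZ state, which takes depth $d$. The measured energy is $-2^d\,\mathrm{cut}_G(y)$ with $y$ uniform. Hence $Z_\gamma=2^{-N}\Xi_G(2^d|\gamma|)$ with $n=2^dN$, and the claim follows.

**(c)** Let $G$ be a cubic graph with $N$ vertices and independence number $\alpha\ge N/4$. Approximating $\alpha$ within some fixed relative error is NP-hard [17]. Give each vertex $v$ the qubits $(v,1),\dots,(v,r)$. Write $\nu_{va}=|1\rangle\langle1|_{va}$ and set

$$O=-\sum_v\prod_{a=1}^r\sigma^x_{va}-\sum_{v,a}\nu_{va}+\sum_{uv\in E}\sum_a\nu_{ua}\nu_{va}.$$

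Then $g=2+1+3=6$. The strings that are constant on each block span an invariant subspace. On it,

$$-O=\sum_v\sigma_v^x+r\big(|y|-e(y)\big),$$

where $y$ is the set of occupied blocks and $e(y)$ counts the edges inside $y$. Since $|y|-e(y)\le\alpha$, we get $\log Z_{-t}\le t(N+r\alpha)$ for $t>0$.

The off-diagonal entries of $-O$ are nonnegative. Restricting $y$ to subsets of a maximum independent set can therefore only decrease $Z_{-t}$. The restriction consists of $\alpha$ independent copies of $\left(\begin{smallmatrix}0&1\\1&r\end{smallmatrix}\right)$. This matrix has an eigenvalue $\mu\in[r,r+1]$ with eigenvector $(1,\mu)$. Thus $Z_{-t}\ge(e^{tr}/r^3)^\alpha$ for $r\ge3$.

At $t=C_0\log r/r$, the two bounds give

$$\alpha(1-3/C_0)\le-L_{-t}/r\le\alpha(1+4/r).$$

An error $cn=crN$ in the loss adds relative error at most $4c$. Taking $C_0$ and $r$ large and $c$ small completes the reduction. ∎

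### D. Proof of Result 4

*Zero-freeness.* The argument is an operator analogue of Barvinok's induction [7]. Let $T_j$ be commuting operators with $[T_j,\Pi_i]=0$ for $i\notin\Lambda_j$. Put $\zeta_j=\sqrt e\,\|T_j-\mathbb I\|$, and assume

$$\sum_{j:\,i\in\Lambda_j}\zeta_j\le\frac1{2\sqrt r}\qquad\text{for all }i. \tag{D1}$$

After centering the terms, this holds for $T_j=e^{zh_j}$ with $|z|\le R:=1/(4g\sqrt r)$. It also holds for the product observables mentioned after Result 4.

For a set $J$ of terms and $X\subseteq[n]$, put

$$T_J=\prod_{j\in J}T_j,\qquad Q_X=\prod_{i\notin X}(\mathbb I-\Pi_i),\qquad F(J,X)=\|Q_XT_J\psi\|.$$

We prove by induction on $|J|$ that

$$F(J,X\cup\{i\})^2\le(1+1/r)\,F(J,X)^2\qquad\text{for all }X\text{ and }i. \tag{D2}$$

This is clear for $J=\emptyset$. If it holds for $J'$, then $F(J',X\cup\Lambda_j)\le\sqrt e\,F(J',X)$. Since $Q_{X\cup\Lambda_j}$ commutes with $T_j$, it follows that

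$$\|Q_Y(T_j-\mathbb I)T_{J'}\psi\|\le\zeta_j\,F(J',X)\qquad\text{for }Y\subseteq X\cup\Lambda_j. \tag{D3}$$

Now fix $J$ and $i\notin X$. Let $J_0$ consist of the terms of $J$ with $i\notin\Lambda_j$, so that $\Pi_iT_{J_0}\psi=0$. Add the remaining terms $j_1,j_2,\dots$ one at a time, obtaining $J_0\subset J_1\subset\dots\subset J$.

Equation (D3) with $Y=X$ gives $F(J_l,X)\ge(1-\zeta_{j_l})F(J_{l-1},X)$. By (D1), every $F(J_l,X)$ is therefore at most $2F(J,X)$. Telescoping, and using (D3) with $Y=X\cup\{i\}$, we obtain

$$\|\Pi_iQ_{X\cup\{i\}}T_J\psi\|\le\sum_l\zeta_{j_l}F(J_{l-1},X)\le F(J,X)/\sqrt r.$$

The square of the left side is $F(J,X\cup\{i\})^2-F(J,X)^2$. This proves (D2).

Finally take $X=Y=\emptyset$, so that $Q_X=|\psi\rangle\langle\psi|$. By (D3), adding term $j$ multiplies $\langle\psi|T_J|\psi\rangle$ by a number within $\zeta_j\le1/2$ of 1. Hence $Z_z\ne0$ for $|z|\le R$, and its analytic logarithm satisfies $|\log Z_z|\le2\sum_j\zeta_j\le n$.

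*The estimator.* Write $\log Z_z=\sum_{k\ge1}a_kz^k$. Cauchy's estimate gives $|a_k|\le nR^{-k}$. For $|\gamma|\le R/2$, truncating $L_\gamma=\sum_ka_k\gamma^{k-1}$ at some order $M=O(\log(ng/\epsilon))$ costs at most $\epsilon/2$.

Let $\mu_l=\langle\psi|O^l|\psi\rangle/(ng)^l\in[-1,1]$. Expanding the logarithm gives

$$a_k=(ng)^k\sum_{l_1+\dots+l_q=k}\frac{(-1)^{q-1}}q\prod_{s=1}^q\frac{\mu_{l_s}}{l_s!},$$

where the sum runs over the $2^{k-1}$ compositions of $k$.

By Hoeffding's inequality, $O(\xi^{-2}\log(2M))$ shots give empirical values of $\mu_1,\dots,\mu_M$ that are all accurate to $\xi$. Substituting them changes $a_k$ by at most $(2ng)^k\xi$, and the truncated loss by at most $gM(2n)^M\xi$. Choosing $\xi=\epsilon/(2gM(2n)^M)$ gives the stated count. ∎

### E. Proof of Result 5

**(a)** The controlled rotation commutes with the term $|1\rangle\langle1|_i$ of each data qubit $i$. We may therefore take $\Lambda=\{i\}$ for that term and $\Lambda=[r]$ for the flag term. This gives $g=2$.

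**(b)** Let $\mathcal A$ be the event that triggers the rotation. For uniform data, Hoeffding's inequality gives $\Pr[\mathcal A]\le\kappa$.

Weighting the data string $y$ by $e^{-\tau|y|}$ leaves its bits independent, with mean $1/(1+e^\tau)\le\frac12-\frac\tau5$. Under this weighting, $\mathcal A$ has probability $q\ge1-\kappa\ge1/2$. Therefore

$$L_\gamma(\theta)=L_\gamma(0)-\frac1\tau\log\Big(1-q(1-e^{-\tau})\sin^2\frac\theta2\Big).$$

Since $q(1-e^{-\tau})/\tau\ge0.4$, we get $|\partial_\theta L_\gamma|\ge0.2\,|\sin\theta|$. The derivative has mean zero, so its variance is at least $1/50$.

**(c)** The same formula gives $L_\gamma(\pi)-L_\gamma(0)\ge0.4$, so the estimator distinguishes the two states with probability $2/3$. Their overlap is at least $1-\kappa$. The trace distance between $m$ copies is thus at most $\sqrt{2m\kappa}$, and it must be at least $1/3$. ∎

### F. Proof of Result 6

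**(a)** The backward light cone of an edge consists of vertices within distance $p$ of its endpoints. A given vertex lies in at most $D\sum_{s=0}^p(D-1)^s$ such cones. Hence $g\le1/\gamma_{\rm easy}$, and Result 2 applies.

**(b)** We make QAOA copy one random bit to every leaf of a tree. Let $G$ be a $(D-1)$-regular graph on $N$ vertices. For each vertex $v$, take a tree of depth $p$ whose root has $D$ children and whose other internal nodes have $D-1$ children. Each tree has $M=D(D-1)^{p-1}$ leaves.

For each $a\le M$, place a copy of $G$, with weights 1, on the $a$-th leaves of the $N$ trees. The resulting graph is $D$-regular. For an integer $q\ge1$, give the tree edges between levels $s-1$ and $s$ the weight $\omega_s=4^{s-p-q}$. Choose

$$\alpha_s=\frac\pi{2\omega_s},\qquad\beta_s=\frac\pi4.$$

We claim that after $s$ layers the state is

$$2^{-N/2}\sum_{y\in\{\pm1\}^N}|\chi_{y,s}\rangle_{\text{levels}<s}\,|y\rangle_{\text{level }s}\,|+\rangle_{\text{levels}>s}.$$

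Here the $\chi_{y,s}$ are unit vectors, and in $|y\rangle$ every level-$s$ node of tree $v$ has $\sigma^z=y_v$. This holds for $s=0$.

In layer $s$, an edge of weight $w$ applies $\exp(-i\frac{\pi w}{4\omega_s}\sigma^z\sigma^z)$ up to a phase. There are three cases.

- For deeper tree edges and edges of $G$, the ratio $w/\omega_s$ is a multiple of 4, so the gate is $\pm\mathbb I$.
- Shallower tree edges apply diagonal gates on levels below $s$, which preserve the values $y$ at level $s-1$.
- An edge from level $s-1$ to level $s$ applies $e^{-i\pi y_v\sigma^z/4}$ to the child.

The mixer fixes $|+\rangle$. A direct calculation shows that $e^{-i\pi\sigma^x/4}e^{-i\pi y_v\sigma^z/4}|+\rangle$ has $\sigma^z=y_v$. The action on the earlier levels and all phases are absorbed into $\chi_{y,s}$. This proves the claim.

At the end, all leaves of tree $v$ show $y_v$, with $y$ uniform. The copies of $G$ contribute energy $-M\,\mathrm{cut}_G(y)$. The tree edges have total weight at most $2MN4^{-q}$. Hence

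$$\Big|\log Z_\gamma-\log\big(2^{-N}\Xi_G(M|\gamma|)\big)\Big|\le2|\gamma|MN4^{-q}.$$

The assumption $|\gamma|>\gamma_{\rm hard}$ says that $M|\gamma|>\log\frac{D-1}{D-3}$. This is the Sly–Sun condition for degree $D-1$. Choose $q$ so that the error above is at most $c_0N/2$. Since $n\le3MN$, the hardness follows.

**(c)** Let $D=5M$ with $M$ odd, and let $G$ be 4-regular on $N$ vertices. Attach a pendant vertex to each vertex of $G$. The new adjacency matrix $A'=\left(\begin{smallmatrix}A_G&\mathbb I\\ \mathbb I&0\end{smallmatrix}\right)$ is invertible modulo 2.

Replace every vertex by a class of $M$ twins and every edge by a complete bipartite graph. All degrees are now odd and at most $D$. Take $\alpha_1=\pi/2$ and $\beta_1=\pi/4$. Conjugating $\sigma^z_u$ back through the layer gives $\pm\sigma_u^x\prod_{v\sim u}\sigma^z_v$, with a sign that depends only on the degree of $u$.

For twins $u,u'$, the product of these operators is $\sigma_u^x\sigma_{u'}^x$, which has mean 1 in $|+\rangle^{\otimes n}$. So twins give equal outcomes.

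For a nonempty set of vertices from distinct classes, the product contains a factor $\sigma^z$ or $\sigma^y$, because $A'$ is invertible. It therefore has mean zero. So the outcomes of the classes are independent and uniform.

With $b=M^2|\gamma|$, summing out the pendant classes gives

$$Z_\gamma=2^{-N}\Big(\frac{1+e^b}2\Big)^N\,\Xi_G(b).$$

By the Sly–Sun theorem for degree 4, estimation is NP-hard when $b>\log2$, that is, when $|\gamma|>25\log 2/D^2$. ∎
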